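# Forcing Terms in Place of Nash–Moser Smoothing in an Inexact Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical local theory of inexact Newton methods needs a boundedly invertible derivative. When the inverse loses derivatives, as in small divisor problems, one normally uses a Nash–Moser iteration, which smooths the Newton steps according to a schedule. We show that the forcing terms can replace this schedule. Let $F$ be a tame map on a Hilbert scale, and let $F'$ and its transpose have approximate right inverses that lose $d$ derivatives. Each step is computed by LSQR, with one fixed Sobolev preconditioner of order $\mu>(1+\sqrt2)d$, and is accepted by the usual relative residual test. The forcing terms may be any numbers with $c\|F(x_k)\|^p\le\eta_k\le\eta_{\max}<1$. From a smooth initial guess with sufficiently small residual, the iterates converge to a smooth solution in every norm of the scale. In exact arithmetic, a residual $\epsilon$ is reached with $O(\epsilon^{-\omega})$ inner iterations in total, for every $\omega>0$. The two principal choices of Eisenstat and Walker keep their r-orders. For forcing terms given by a nondecreasing function of the residual norm, a polynomial lower bound is also necessary for this class of problems.

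**Key words.** forcing terms, inexact Newton methods, oversolving, Nash–Moser iteration, small divisors, LSQR

**AMS subject classifications.** 65J15, 65F10, 47J07, 58C15

## 1. Introduction.

Let $H$ be a real Hilbert space with norm $\|\cdot\|$, and let $\Lambda\ge I$ be self-adjoint on $H$. Set $\|v\|_a\equiv\|\Lambda^av\|$ for $a\ge0$, and let $H_\infty$ be the space of *smooth* vectors, for which all these norms are finite. The model is a scale of Sobolev spaces with $\Lambda=(I-\Delta)^{1/2}$. A superscript $T$ denotes the adjoint in $H$.

We wish to solve $F(x)=0$, starting from $x_0\in H_\infty$. Fix $d>0$, $\delta>0$, and constants $C_a$, and put $U\equiv\{x\in H_\infty:\|x-x_0\|_d<\delta\}$. Linear maps $L(x)$ of $H_\infty$ into itself have *order $m$* if
$$\|L(x)v\|_a\le C_a\big(\|v\|_{a+m}+\|x\|_{a+m}\|v\|\big),\qquad a\ge0,\ x\in U.$$
We assume the following for all $x,y\in U$ and $a\ge0$.

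**(A1)** We have $\|x_0\|_a\le C_a$ and $\|F(x)\|_a\le C_a(1+\|x\|_a)$. The derivative $F'(x)$ is a bounded operator on $H$, and
$$\|F'(y)-F'(x)\|\le C_0\|y-x\|_d,\qquad \|F(y)-F(x)-F'(x)(y-x)\|\le C_0\|y-x\|_d^2.$$

**(A2)** $F'(x)$ and $F'(x)^T$ have order $0$.

**(A3)** There are bounded operators $A(x)$ on $H$, and maps $\Psi(x)$, $\Phi(x)$ of order $d$, such that
$$\|F'(x)-A(x)\|\le C_0\|F(x)\|_d,\qquad A(x)\Psi(x)=A(x)^T\Phi(x)=I\ \text{ on }H_\infty .$$

A differential operator of order $m$ is brought to order $0$ by the substitution $u=\Lambda^{-m}x$. Assumption (A3) covers three situations. With $A(x)=F'(x)$, it is the hypothesis of the tame inverse function theorem [9], imposed on the transpose as well. In conjugacy problems, $A(x)$ supplies an approximate inverse in the sense of Zehnder [19]. Finally, $A(x)$ may be the derivative at a solution, in which case the derivatives at nearby points may be singular. We do not assume that a solution exists.

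The method is the inexact Newton method of Dembo, Eisenstat, and Steihaug [6], with LSQR [16] as the inner iteration and $\Lambda^{-\mu}$ as a right preconditioner. In the model case with $\mu$ even, the preconditioner is a power of a fast Poisson-type solver.

**Algorithm INL: Inexact Newton–LSQR Method**

> Let $x_0$ and $\mu$ be given. For $k=0,1,\dots$, while $F(x_k)\ne0$:
>
> 1. Choose $\eta_k\in[0,1)$.
> 2. Apply LSQR to $F'(x_k)\Lambda^{-\mu}z=-F(x_k)$, starting from $z=0$. Stop at the first iterate for which $s_k=\Lambda^{-\mu}z$ satisfies
> $$\|F(x_k)+F'(x_k)s_k\|\le\eta_k\|F(x_k)\|.\tag{1.1}$$
> 3. Set $x_{k+1}=x_k+s_k$.

The operators $A$, $\Psi$, and $\Phi$ appear only in the analysis.

At a solution with a boundedly invertible derivative, any forcing terms $\eta_k\le\eta_{\max}<1$ give local convergence [6]. Eisenstat and Walker [7] emphasized that small forcing terms can nevertheless *oversolve* the Newton equation, and they proposed adaptive choices designed to prevent this. Their convergence theorems also require a bounded inverse.

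Without one, the standard remedy is the smoothed iteration of Nash [14] and Moser [13]; see [4, 8] for recent refinements and [1] for a paradifferential alternative. Moser already allowed approximate solutions of the linearized equation, and Jerome [11] combined numerical inversion with smoothing. These schemes control the regularity of the steps by explicit cutoffs or regularization parameters.

The closest numerical results come from ill-posed problems. Hanke [10] proved convergence of the same inner–outer iteration, with a constant forcing term, when a solution exists and a tangential cone condition holds. Tame estimates can imply such a condition in suitable norms, so that case of convergence in a single norm is within reach of his work. Rieder [17] obtained rates under structural conditions relating the derivatives at different points. Bakushinskii's method [3] needs only a Lipschitz derivative and a source condition at a solution, but it uses a prescribed regularization schedule.

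Our purpose is to prove that, under (A1)–(A3), the test (1.1) and a fixed preconditioner give all the control of regularity that is needed. The resulting existence theorem is of a classical kind. What is new, to our knowledge, is that an unmodified Newton–Krylov method produces the solution. It does so in all norms, at a cost smaller than any power of $1/\epsilon$, and for a sharp class of forcing terms.

The convergence theorems are in §2. In §3, we verify the assumptions for two families of problems and show that oversolving can destroy even local convergence. Conclusions are in §4.

**Preliminaries.** Arithmetic is exact. We write
$$\epsilon_k\equiv\|F(x_k)\|,\qquad \kappa\equiv\mu+d,\qquad T(x)\equiv F'(x)\Lambda^{-2\mu}F'(x)^T,$$
and $P_\tau(x)$ is the spectral projection of $T(x)$ for $[0,\tau]$. We use the interpolation inequality $\|v\|_{(1-t)a+tb}\le\|v\|_a^{1-t}\|v\|_b^t$, $0\le t\le1$.

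A *constant*, usually written $C$, may depend on $d,\mu,\delta$, on the parameters $c,p,\eta_{\max}$ of §2, on the exponents in the estimate at hand, and on finitely many of the $C_a$. It depends on nothing else. For $N\ge1$, we call $v$ *$N$-regular* if for each $a\ge0$ we have $\|v\|_a\le CN^a$ with such a constant.

The first lemma concerns one run of LSQR. Its estimate for the penultimate iterate is an argument of Nemirovskii [15].

**LEMMA 1.1.** *Let $Z$ be bounded on $H$, let $T=ZZ^T$, and let $P_\tau$ be the spectral projection of $T$ for $[0,\tau]$, where $\tau>0$. Suppose that $b\neq0$, $0<\eta<1$, and*
$$\|P_\tau b\|\le\eta\|b\|/2.\tag{1.2}$$
*Then LSQR for $Zz=b$ reaches $\|b-Zz\|\le\eta\|b\|$ at some first index $m\ge1$. Its residual polynomial at that index has $m$ positive zeros. If $\sigma$ is the sum of their reciprocals, then:*

1. *$m/\|T\|\le\sigma\le(3+2\log(1/\eta))/\tau$.*
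2. *$\|P_\tau(b-Zz)\|\le\|P_\tau b\|$.*
3. *There are vectors $w_j$ and scalars $c_j$, $j\ge1$, with*
$$z=Z^Tw_1,\qquad w_j=c_jb+Tw_{j+1},\qquad |c_j|\le\sigma^j,\qquad\|w_j\|\le4\sigma^j\|b\|.$$
4. *$\|z\|^2\le4\sigma\|b\|^2$.*

*Proof.* Let $\|b\|=1$, and let $\nu$ be the spectral measure of $T$ associated with $b$. The $l$th residual is $R_l(T)b$, where $R_l$ minimizes $\int R^2d\nu$ over polynomials of degree at most $l$ with $R(0)=1$. Comparison with $(1-t/\|T\|)^l$ and (1.2) show that $m$ exists.

The residual decreases strictly at index $m$, so the measure $t\,d\nu$ has at least $m$ points of support. Hence $R_0,\dots,R_m$ are unique and are the orthogonal polynomials for this measure. Their zeros are simple, lie in $(0,\|T\|]$, and interlace.

Suppose first that $m\ge2$. Let $t_0$ be the smallest zero of $R_{m-1}$, let $\sigma'$ be the sum of the reciprocals of its zeros, and write $R_{m-1}=(1-t/t_0)W$. By orthogonality,
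$$\eta^2<\int R_{m-1}^2\,d\nu=\int(1-t/t_0)W^2\,d\nu\le\int_{[0,t_0]}e^{-\sigma't}\,d\nu .$$
Since $\nu([0,\tau])\le\eta^2/4$, we obtain $t_0>\tau$ and $\sigma'\tau\le\log(4/(3\eta^2))$. If $m=1$, put $\sigma'=0$.

Now let $t_1$ be the smallest zero of $R_m$, and write $R_m=(1-t/t_1)V$. By interlacing, $0\le V\le1$ on $[0,\tau]$ and $\sigma\le1/t_1+\sigma'$. Also, $V$ has degree $m-1$ and $V(0)=1$, so $\int V^2d\nu>\eta^2$. If $t_1\le\tau/2$, orthogonality would give
$$0=\int t(t-t_1)V^2\,d\nu\ge\frac{\tau^2}{2}\cdot\frac{3\eta^2}{4}-\frac{\tau^2}{16}\cdot\frac{\eta^2}{4}>0.$$
Thus $t_1>\tau/2$. This proves the upper bound in part 1; the lower bound holds because each zero is at most $\|T\|$. It also gives $|R_m|\le1$ on $[0,\tau]$, which proves part 2.

Write $R_m(t)=1-\sum_{i\ge1}c_it^i$, so that $|c_i|\le\sigma^i/i!$. Set $q_j(t)\equiv\sum_{i\ge j}c_it^{i-j}$ and $w_j\equiv q_j(T)b$. The identities in part 3 are immediate. For $0\le t\le1/\sigma$ we have $|q_j(t)|\le e\sigma^j$. For $t>1/\sigma$,
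$$|q_j(t)|=t^{-j}\Big|1-R_m(t)-\sum_{1\le i<j}c_it^i\Big|\le\sigma^j\big(e+|R_m(t)|\big).$$
Hence $\|w_j\|\le(e+1)\sigma^j$. Finally, $\|z\|^2=\langle w_1,Zz\rangle$, and $Zz$ is an orthogonal projection of $b$. This proves part 4. □

The next lemma is a form of the Davis–Kahan inequality [5].

**LEMMA 1.2.** *If $x,y\in U$ and $0<\tau'<\tau$, then*
$$\|P_{\tau'}(y)(I-P_\tau(x))\|\le C\|y-x\|_d/(\tau-\tau').$$

*Proof.* Put $P\equiv P_{\tau'}(y)$ and $Q\equiv I-P_\tau(x)$. Let $B\equiv T(x)^{-1}Q$, with the inverse taken on the range of $Q$, so that $\|B\|\le1/\tau$. Then
$$PQ=T(y)PQB+P\,(T(x)-T(y))B.$$
Therefore $\tau\|PQ\|\le\tau'\|PQ\|+\|T(x)-T(y)\|$. Now use (A1) and (A2). □

When Lemma 1.1 applies at step $k$, we denote its $\sigma$ by $\sigma_k$. This number does not depend on $\tau$. Put
$$S_k\equiv1+\sum_{i<k}\sigma_i,\qquad N_k\equiv S_k^{1/(2\mu)}.$$
The number $N_k$ will play the part of the Nash–Moser cutoff frequency.

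**LEMMA 1.3.** *Suppose that $x_0,\dots,x_k\in U$ and that, for each $i<k$, Lemma 1.1 applies at step $i$, with $\epsilon_i\le1$ and $\sigma_i\epsilon_i\le1$. Then $x_k$ is $N_k$-regular, with constants independent of $k$.*

*Proof.* We prove by induction on $n$ that $\|x_i\|_{2n\mu}\le CS_i^n$ for all $i\le k$. The other norms then follow by interpolation. The case $n=0$ holds because $x_i\in U$.

Assume the bounds up to $n$, fix $i<k$, and write $\sigma\equiv\sigma_i$ and $S\equiv S_{i+1}\ge\sigma$. We claim that the vectors of Lemma 1.1 satisfy
$$\|w_j\|_{2l\mu}\le C\sigma^jS^l,\qquad j\ge1,\ 0\le l\le n.$$
This is known for $l=0$. For $a\ge2\mu$, (A2) gives
$$\|T(x)w\|_a\le C(\|w\|_{a-2\mu}+\|x\|_a\|w\|).$$
If the claim holds for $l-1$, the recurrence for $w_j$ and (A1) therefore give
$$\|w_j\|_{2l\mu}\le C\big(\sigma^jS^l+\sigma^{j+1}S^{l-1}+S^l\sigma^{j+1}\epsilon_i\big)\le C\sigma^jS^l.$$
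This proves the claim. Since $s_i=\Lambda^{-2\mu}F'(x_i)^Tw_1$, it follows that
$$\|s_i\|_{2(n+1)\mu}=\|F'(x_i)^Tw_1\|_{2n\mu}\le C\sigma_iS_{i+1}^n.$$
Summing over the steps gives the bound for $n+1$. □

The last lemma works in the other direction. At a regular point, the residual has almost no component along the small singular values.

**LEMMA 1.4.** *Let $0<\theta\le1/8$ and $\beta>0$. Suppose that $x\in U$ is $N$-regular and that $\epsilon\equiv\|F(x)\|>0$ satisfies $N^{20\kappa}\epsilon\le1$. Then*
$$\|P_\tau(x)F(x)\|\le C\epsilon^\beta\qquad\text{for }\tau=\epsilon^\theta N^{-2\kappa}.$$

*Proof.* We suppress the argument $x$. If $L$ has order $m$ and $v$ is $N$-regular, then $N^{-m}Lv$ is $N$-regular. Put $G\equiv\Phi\Lambda^{2\mu}\Psi$, so that $A\Lambda^{-2\mu}A^TG=I$. Given an $N$-regular vector $v$, set
$$v'\equiv N^{-2\kappa}Gv,\qquad u\equiv v-TGv=(A\Lambda^{-2\mu}A^T-T)Gv.$$
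Then $v'$ is $N$-regular. By (A1), so is $F(x)$, and interpolation gives $\|F(x)\|_d\le C\epsilon^{1/2}N^d$. Assumptions (A2) and (A3) now yield
$$\|u\|\le C\epsilon^{1/2}N^{3\kappa},\qquad\|u\|_{2a}\le CN^{2a+2\kappa}.\tag{1.3}$$
Thus $\|u\|_a^2\le C\epsilon^{1/2}N^{5\kappa+2a}\le C\epsilon^{1/4}N^{2a}$, and $v''\equiv\epsilon^{-\theta}u$ is $N$-regular. Since $v=N^{2\kappa}Tv'+\epsilon^\theta v''$, we have
$$\|P_\tau v\|\le\epsilon^\theta\big(\|P_\tau v'\|+\|P_\tau v''\|\big).$$
Start with $v=F(x)$ and apply this inequality recursively to depth $\lceil\beta/\theta\rceil$. □

## 2. The admissible choices.

Let $0<c\le\eta_{\max}<1$ and $p\ge0$. The forcing terms may be chosen by any rule for which
$$c\,\|F(x_k)\|^p\le\eta_k\le\eta_{\max}.\tag{2.1}$$
We require the preconditioner to satisfy
$$\gamma\equiv1+\frac d\mu<\max\Big\{\sqrt2,\ \frac2{1+p}\Big\}.\tag{2.2}$$
Thus $\mu>(1+\sqrt2)d$ suffices for every $p$, and $\mu>d$ suffices for constant forcing terms. Set $\bar\eta\equiv(1+\eta_{\max})/2$.

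**THEOREM 2.1.** *Assume (A1)–(A3), (2.1), and (2.2). There is a constant $\epsilon_*>0$ such that, if $\|F(x_0)\|\le\epsilon_*$, then Algorithm INL is well defined and its iterates converge to a smooth solution $x_*\in U$ of $F(x)=0$. For every $a\ge0$ and $\omega\in(0,1)$, there is a constant $C$ such that, for all $k$,*
$$\epsilon_{k+1}\le\bar\eta\,\epsilon_k,\qquad\|F(x_{k+1})-F(x_k)-F'(x_k)s_k\|\le C\epsilon_k^{2-\omega},\tag{2.3}$$
$$\|x_k-x_*\|_a\le C\epsilon_k^{1-\omega},\tag{2.4}$$
$$m_0+\dots+m_k\le C\epsilon_k^{-\omega},\tag{2.5}$$
*where $m_i$ is the number of LSQR iterations at step $i$.*

*Remark:* Applying (2.5) to the last step with $\epsilon_k>\epsilon$ shows that a residual $\epsilon$ costs $O(\epsilon^{-\omega})$ evaluations of $F$ and products with $F'$ and $F'^T$. By (2.3), we have $\epsilon_{k+1}\le(\eta_k+C\epsilon_k^{1-\omega})\epsilon_k$. Apart from $\omega$, this is the inequality on which the theory in [7] rests.

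The proof balances two growth rates. A run of steps raises the effective frequency to roughly the power $\gamma$, while the linear model remains usable until the residual is nearly squared. A similar balance underlies the theorem of Łojasiewicz and Zehnder [12].

*Proof.* We suppose that $F(x_k)\neq0$ for all $k$; otherwise the same argument stops at a solution. By (2.2), $\mu>d$, and we can choose $q\in(1,2)$ and $\rho$ with
$$\gamma<\rho<\max\{\sqrt q,\ q/(1+p)\}.$$
Choose $\alpha>0$ with $\alpha\le1/20$ and $5\alpha\le2-q$, and put $\theta_0\equiv\alpha(1-\gamma/\rho)/4$. The constant $\epsilon_*\le1/e$ will be reduced finitely many times.

*Good steps.* Call step $k$ *good* if $x_k\in U$, condition (1.2) holds at that step for some $\tau$, and $\sigma_k\le\epsilon_k^{-4\alpha}$. For a good step, Lemma 1.1 gives
$$\|s_k\|_d^2\le\|s_k\|_\mu^2\le4\sigma_k\epsilon_k^2\le4\epsilon_k^{2-4\alpha}.\tag{2.6}$$
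Suppose that steps $0,\dots,k$ are good and that $\epsilon_*$ is small. Induction with (2.6) and (A1) shows that $\sum_{i\le k}\|s_i\|_d\le\delta/2$, so that $x_{k+1}\in U$, and that
$$\epsilon_{k+1}\le\eta_k\epsilon_k+C\epsilon_k^{2-4\alpha}\le\bar\eta\,\epsilon_k.\tag{2.7}$$
Lemma 1.3 then applies to $x_{k+1}$.

*One stage.* The *stage* beginning at $j$ consists of the steps $j\le k<j'$, where $j'$ is the first index $k>j$ with $\eta_k\epsilon_k<\epsilon_j^q$. We prove the following claim.

> For each $\theta\in(0,\theta_0]$ there is a constant $\epsilon(\theta)\in(0,1)$ with this property. If all steps before $j$ are good, $S_j\le\epsilon_j^{-\alpha}$, and $\epsilon_j\le\epsilon(\theta)$, then $j'$ is finite, all steps of the stage are good, and
> $$S_{j'}\le\epsilon_j^{-2\theta}S_j^\gamma.\tag{2.8}$$

Write $\epsilon\equiv\epsilon_j$ and $L\equiv\log(1/\epsilon)$, and set
$$\tau\equiv\epsilon^\theta N_j^{-2\kappa}=\epsilon^\theta S_j^{-\gamma}\ge\epsilon^{3\alpha},\qquad \tau_k\equiv\frac\tau2\Big(1+\frac1{k-j+1}\Big),\qquad h_k\equiv\|P_{\tau_k}(x_k)F(x_k)\|.$$
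We show by induction that $h_k\le\eta_k\epsilon_k/2$ throughout the stage.

Since $N_j^{20\kappa}=S_j^{10\gamma}\le\epsilon^{-20\alpha}\le\epsilon^{-1}$, Lemmas 1.3 and 1.4 give $h_j\le C\epsilon^{p+2}$. For small $\epsilon$, this is at most $\eta_j\epsilon_j/2$ by (2.1).

Suppose that the inequality holds for the steps $j,\dots,k$ of the stage, and let $i$ be one of them. We have $\eta_i\ge\min\{c\epsilon^p,\epsilon^q\}$, so Lemma 1.1 gives
$$\sigma_i\le CL/\tau\le\epsilon^{-4\alpha}\tag{2.9}$$
for small $\epsilon$. Taking these steps in order and using (2.7), we see that each has $\epsilon_i\le\epsilon$ and is good. Moreover, $\epsilon^q\le\epsilon_k\le\bar\eta^{\,k-j}\epsilon$, so that $k-j\le CL$. In particular, $\tau_i-\tau_{i+1}\ge\tau/(CL^2)$.

Let $r_i\equiv F(x_i)+F'(x_i)s_i$. Part 2 of Lemma 1.1 gives $\|P_{\tau_i}(x_i)r_i\|\le h_i$. Decompose
$$F(x_{i+1})=P_{\tau_i}(x_i)r_i+(I-P_{\tau_i}(x_i))r_i+\big(F(x_{i+1})-r_i\big)$$
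and apply $P_{\tau_{i+1}}(x_{i+1})$. By Lemma 1.2, (A1), (2.6), and (2.9),
$$h_{i+1}\le h_i+\frac{C\|s_i\|_d\,\epsilon_i}{\tau_i-\tau_{i+1}}+C\|s_i\|_d^2\le h_i+CL^{5/2}\tau^{-3/2}\epsilon^2.$$
Summing over $i$ and using $2-9\alpha/2>q$, we obtain, for small $\epsilon$,
$$h_{k+1}\le C\epsilon^{p+2}+CL^{7/2}\epsilon^{2-9\alpha/2}\le\epsilon^q/2.$$
If step $k+1$ belongs to the stage, this is at most $\eta_{k+1}\epsilon_{k+1}/2$, and the induction continues.

The stage therefore has at most $CL$ steps. By (2.9), $S_{j'}\le S_j+CL^2\epsilon^{-\theta}S_j^\gamma$, which implies (2.8) for small $\epsilon$. This proves the claim.

*Successive stages.* Take $\epsilon_*\le\epsilon(\theta_0)$. Set $j_0\equiv0$, $j_{n+1}\equiv(j_n)'$, and $L_n\equiv\log(1/\epsilon_{j_n})$. Since $S_0=1$, the claim applies to stage $0$. Suppose that it applies, with $\theta=\theta_0$, to stages $0,\dots,n$. There are two cases, in each of which we take $\epsilon_*$ small.

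If $\rho<q/(1+p)$, then $c\,\epsilon_{j_{i+1}}^{1+p}<\epsilon_{j_i}^q$ gives $L_{i+1}\ge\rho L_i$ for $i\le n$.

If $\rho<\sqrt q$, then (2.7) at step $j_{i+1}$ gives
$$\epsilon_{j_{i+2}}\le\epsilon_{j_{i+1}+1}\le\epsilon_{j_i}^q+C\epsilon_{j_i}^{2-4\alpha},$$
and so $L_{i+2}\ge\rho^2L_i$ for $i<n$.

The $L_i$ increase, so in both cases
$$L_i\le\rho^{1+i-n}L_n,\qquad i\le n.\tag{2.10}$$
From (2.8), (2.10), and $\rho<2$, we get
$$\log S_{j_{n+1}}\le2\theta_0\sum_{i\le n}\gamma^{n-i}L_i\le\frac{4\theta_0L_n}{1-\gamma/\rho}=\alpha L_n.\tag{2.11}$$
Hence the claim applies to stage $n+1$. By induction, every step is well defined and good.

*The estimates.* The stages do not depend on $\theta$. Let $\theta\in(0,\theta_0]$ be arbitrary, and let $n_0$ be the first $n$ with $\epsilon_{j_n}\le\epsilon(\theta)$. By (2.11), $\log S_{j_{n_0}}\le B\equiv\alpha\log(1/\epsilon(\theta))$. Using (2.8) with this $\theta$ from stage $n_0$ onward gives
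$$\log S_{j_{n+1}}\le B\gamma^{n+1-n_0}+\frac{4\theta L_n}{1-\gamma/\rho},\qquad n\ge n_0.$$
Since $L_n\ge\rho^{n-n_0-1}$ and $\gamma<\rho$, the first term is at most $C+\theta L_n$. If step $k$ lies in stage $n$, then $S_{k+1}\le S_{j_{n+1}}$ and $L_n\le\log(1/\epsilon_k)$. As $\theta$ was arbitrary, we conclude that
$$S_{k+1}\le C\epsilon_k^{-\omega}\qquad\text{for every }\omega>0\text{ and all }k.\tag{2.12}$$

Now (2.3) follows from (2.6), (2.7), and (2.12), while (2.5) follows from $m_i\le\|T(x_i)\|\sigma_i$. By Lemma 1.3, $s_k$ is $N_{k+1}$-regular. For $t=\omega/2$, interpolation and (2.12), with a smaller exponent, give
$$\|s_k\|_a\le\|s_k\|^{1-t}\|s_k\|_{a/t}^t\le C\big(S_{k+1}^{1/2}\epsilon_k\big)^{1-t}N_{k+1}^a\le C\epsilon_k^{1-\omega}.$$
The $\epsilon_k$ decrease geometrically, so the iterates converge in every norm and (2.4) holds. The limit lies in $U$, and $F(x_*)=0$ by (A1). □

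We turn to specific forcing terms. The two principal choices of Eisenstat and Walker [7] are the following, with their safeguard included in the first. In both, $\eta_0\in(0,\eta_{\max}]$ is given, and $\eta_k$ is reduced to $\eta_{\max}$ if it exceeds that value.

*Choice 1:* $\eta_k=\max\{D_k,\eta_{k-1}^2\}$, where $D_k\equiv\|F(x_k)-F(x_{k-1})-F'(x_{k-1})s_{k-1}\|/\epsilon_{k-1}$.

*Choice 2:* $\eta_k=\gamma_0(\epsilon_k/\epsilon_{k-1})^2$, where $0<\gamma_0\le1$.

By *r-order at least $r_0$*, we mean that for every $r\in(1,r_0)$ there is a $\lambda>0$ such that the error is at most $\exp(-\lambda r^k)$ for all large $k$.

**COROLLARY 2.2.** *Assume (A1)–(A3) and $\mu>(1+\sqrt2)d$. For sufficiently small $\|F(x_0)\|$, the conclusions of Theorem 2.1 hold for Choices 1 and 2, for any constant $\eta_k\in(0,1)$, for $\eta_k=2^{-k-1}$, and for $\eta_k=\min\{1/(k+2),\epsilon_k\}$. In every norm $\|\cdot\|_a$, Choice 1 gives r-order at least $(1+\sqrt5)/2$, and Choice 2 gives r-order at least $2$.*

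*Proof.* Apply the theorem with $\eta_k$ replaced by $\max\{\eta_k,c\epsilon_k^3\}$, where $c$ is small. We check that this replacement never changes $\eta_k$. For Choice 1, either $\eta_k=\eta_{\max}$ or
$$\epsilon_k\le\epsilon_k/\epsilon_{k-1}\le\eta_{k-1}+D_k\le2\eta_k^{1/2}.$$
For Choice 2, $\eta_k\ge\min\{\eta_{\max},\gamma_0\epsilon_k^2\}$. The constant case is clear. For the last two rules, take $\eta_{\max}=1/2$; then (2.3) gives $\epsilon_k^3\le2^{-k}$, which suffices.

For Choices 1 and 2, (2.3) implies $\limsup\eta_k\le(\limsup\eta_k)^2$, so $\eta_k\to0$. Put $\ell_k\equiv\log(1/\epsilon_k)$ and $b_k\equiv\log(1/\eta_k)$. For any $\omega>0$ and all large $k$, (2.3) gives
$$\ell_{k+1}-\ell_k\ge(1-\omega)\min\{b_k,\ell_k\}.$$
Also, $b_{k+1}\ge\min\{(1-\omega)\ell_k,2b_k\}$ for Choice 1, and $b_{k+1}\ge2(\ell_{k+1}-\ell_k)$ for Choice 2. The inequalities
$$\ell_k\ge\lambda r^k,\qquad(1-\omega)b_k\ge\lambda(r-1)r^k$$
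therefore pass from $k$ to $k+1$, provided that $r(r-1)\le(1-\omega)^2$ for Choice 1, or $r\le2(1-\omega)$ for Choice 2. They hold at any given index if $\lambda$ is small. The stated orders follow from (2.4). □

**Discretization.** A Galerkin approximation need not inherit (A3), and its Jacobians may be singular. The algorithm is unaffected until the residual is very small. For $M\ge1$, let $E_M$ be the spectral projection of $\Lambda$ for $[1,M]$, and let $F_M$ be the restriction of $E_MF$ to the range of $E_M$. On a torus, this is the Fourier–Galerkin discretization.

**THEOREM 2.3.** *Assume (A1)–(A3) and (2.2), and let $\beta>0$. Suppose that $x_0=E_Mx_0$. Apply Algorithm INL to $F_M$, with $F_M$ in place of $F$ in (2.1) and in the definition of $\epsilon_k$. There is a constant $\epsilon_*>0$, independent of $M$, such that if $\epsilon_0\le\epsilon_*$, then every step with $\epsilon_k\ge M^{-\beta}$ is well defined and satisfies (2.3), for $F_M$, and (2.5). The constants are independent of $M$.*

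*Remark:* Thus a discrete residual $M^{-\beta}$ is reached with $O(M^\omega)$ inner iterations, for every $\omega>0$.

*Proof.* The map $F_M$ satisfies (A1) and (A2) with unchanged constants. Assumption (A3) entered the proof of Theorem 2.1 only through Lemma 1.4, at the beginning of a stage. We recover that lemma for stages that begin with $\epsilon\ge M^{-\beta}$.

Choose $\alpha\le\mu/\beta$ in that proof. At the beginning of such a stage, $N\le\epsilon^{-\alpha/(2\mu)}\le M^{1/2}$. With $E\equiv E_M$, every $N$-regular vector $w$ then satisfies
$$\|(I-E)w\|\le M^{-2\beta}\|w\|_{2\beta}\le C\epsilon.$$
In particular, $\|F(x)\|\le C\epsilon$.

Put $J\equiv F'(x)$. The discrete counterpart of $T$ is $T_M\equiv EJE\Lambda^{-2\mu}J^TE$. For an $N$-regular vector $v=Ev$,
$$v-T_MEGv=E(v-TGv)+EJ(I-E)\Lambda^{-2\mu}J^TGv+EJE\Lambda^{-2\mu}J^T(I-E)Gv.$$
The first term is bounded as before, and the other two have norm at most $C\epsilon N^{2\kappa}$. Hence (1.3) holds with $T_M$ and $EG$ in place of $T$ and $G$. The rest of the argument is unchanged. □

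## 3. Examples.

Let $H=H^s(\mathbb T^n)$, with $s>n/2$, and let $\Lambda=(I-\Delta)^{1/2}$. We use two standard facts [13], [18, Ch. 13]. First, $H$ is an algebra. Second, for smooth $f$ and bounded $\|u\|$, we have $\|f(\cdot,u)\|_a\le C(1+\|u\|_a)$.

If $L$ is multiplication by $g$, or its transpose, then
$$\|Lv\|_a\le C(\|g\|\|v\|_a+\|g\|_a\|v\|).\tag{3.1}$$
Indeed, take the absolute values of the entries of the multiplication matrix in the normalized Fourier basis. This matrix and its transpose have norm at most $C\|g\|$, by the algebra property. Then (3.1) follows from $\langle k\rangle^a\le C(\langle l\rangle^a+\langle k-l\rangle^a)$, where $\langle k\rangle=(1+|k|^2)^{1/2}$. These estimates and Taylor's formula give (A1) and (A2) in each example below.

### 3.1. Conjugacy of circle maps.

Suppose that $\Omega$ satisfies $|e^{ik\Omega}-1|\ge c_0|k|^{-\ell}$ for all integers $k\ne0$. The problem of Arnold [2] is to find a constant $\lambda$ and a periodic function $u$ of mean zero such that
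$$F(x)\equiv u(\cdot+\Omega)-u-f(\mathrm{id}+u)+\lambda=0,\qquad x=\lambda+u.$$
Take $H=H^1(\mathbb T)$ and $x_0=0$. Write $[v]$ for the mean of $v$, and put $v_+\equiv v(\cdot+\Omega)$, $Dv\equiv v_+-v$, and $w\equiv1+u'$. Choose $\delta$ so small that $w\ge1/2$.

Differentiating $F(x)$ with respect to the angle gives $\partial F(x)=w_+-(1+f'(\mathrm{id}+u))w$. With $v\equiv h-[h]$, we obtain the classical factorization
$$F'(x)h=A(x)h+\frac{\partial F(x)}{w}\,v,\qquad A(x)h\equiv w_+D(v/w)+[h].$$
Hence $\|F'(x)-A(x)\|\le C\|F(x)\|_1$. For smooth $y$, the equation $A(x)h=y$ has the unique smooth solution given by
$$[h]=\frac{[y/w_+]}{[1/w_+]},\qquad\varphi=D^{-1}\frac{y-[h]}{w_+},\qquad v=w(\varphi-[w\varphi]).$$
This inverse is built from multiplications by $w$ and $1/w_+$, averages, and one Fourier multiplier of order $\ell$. By (3.1) and interpolation, it and its transpose have order $d=\ell+1$. Thus (A3) holds.

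Since $F(0)=-f$, the results of §2 apply whenever $f$ is smooth and $\|f\|$ is sufficiently small relative to bounds on finitely many derivatives of $f$. The algorithm itself uses neither the factorization nor $D^{-1}$.

### 3.2. Invertibility at the solution only.

Let $F(x)=K_1x+f(\cdot,K_2x)$, where $f$ is smooth and $K_1,K_2$ are bounded Fourier multipliers. After the substitution $u=\Lambda^{-2}x$, this includes the equations for periodic and quasi-periodic solutions of forced semilinear wave equations on tori.

Suppose that $x_*$ is a smooth solution. Suppose also that $F'(x_*)$ and its transpose are bijections of $H_\infty$ whose inverses $L$ satisfy $\|Lv\|_a\le C_a\|v\|_{a+d}$ for all $a\ge0$. For $e\equiv x-x_*$, Taylor's formula and (3.1) give
$$\|e\|\le C\|F'(x_*)e\|_d\le C\|F(x)\|_d+C\|e\|_d\|e\|.$$
If $\|e\|_d$ is small, it follows that $\|F'(x)-F'(x_*)\|\le C\|e\|\le C\|F(x)\|_d$. Thus (A3) holds near $x_*$ with $A(x)=F'(x_*)$. No nonresonance condition is needed at any other point.

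### 3.3. An example of oversolving.

Let $H$ consist of the power series $x=\sum_{n\ge0}x^{(n)}z^n$ with real coefficients and $\|x\|^2=\sum(n+1)^2|x^{(n)}|^2<\infty$. Let $\Lambda z^n=(n+1)z^n$, and set
$$F(x)\equiv\Lambda^{-1}x+x^2.\tag{3.2}$$
The proofs of (3.1) and §3.2 apply unchanged. Thus (A1)–(A3) hold near the solution $x_*=0$, with $d=1$.

**THEOREM 3.1.** *Let $\phi:(0,\infty)\to[0,\eta_{\max}]$ be nondecreasing, and suppose that there are no $c>0$ and $p\ge0$ for which $\phi(t)\ge ct^p$ on $(0,1]$. For the map (3.2), there is a sequence of smooth initial guesses $x_0$, tending to $0$ in every norm $\|\cdot\|_a$, at which no $s_0\in H$ satisfies (1.1) with $\eta_0=\phi(\|F(x_0)\|)$.*

*Remark:* Let $\mu>(1+\sqrt2)d$. Together with Theorem 2.1, this shows that a nondecreasing rule $\eta_k=\phi(\|F(x_k)\|)\le\eta_{\max}$ is locally convergent on the whole class (A1)–(A3) if and only if $\phi$ has a polynomial lower bound. The exact Newton method, $\phi=0$, is among the rules that fail.

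*Proof.* For $n\ge1$, put $b\equiv1/(4n+2)$, and let $x_0\equiv-b+tz^n$ with $0<t\le b$. We first show that
$$\|F(x_0)+F'(x_0)s\|\ge t^2\qquad\text{for every }s\in H.\tag{3.3}$$
With $y\equiv x_0+s$, the linear residual is $r=\Lambda^{-1}y+2x_0y-x_0^2$. Three of its coefficients are
$$\begin{aligned}
r^{(0)}&=(1-2b)y^{(0)}-b^2,\\
r^{(n)}&=\Big(\frac1{n+1}-2b\Big)y^{(n)}+2ty^{(0)}+2bt,\\
r^{(2n)}&=2ty^{(n)}-t^2.
\end{aligned}$$
Suppose that $\|r\|<t^2$. The first equation gives $y^{(0)}>0$, and the second then gives $y^{(n)}<0$. The third gives $r^{(2n)}<-t^2$, a contradiction. This proves (3.3).

Now let $t=n^{-i}$, with $i\ge2$ and $n\ge5$. Then $t\le b$, and $\|F(x_0)\|<K/n$ for an absolute constant $K$. For each $i$, there are infinitely many $n$ with $\phi(K/n)<n^{-2i}$, since otherwise monotonicity would give $\phi$ a polynomial lower bound. Choose such an $n=n_i\ge\max\{i,5,K\}$. Then $\eta_0\|F(x_0)\|<t^2$, so (1.1) is impossible by (3.3). Finally, for each $a$,
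$$\|x_0\|_a\le\frac1{4n_i+2}+(n_i+1)^{a+1}n_i^{-i}\to0\qquad\text{as }i\to\infty.\quad\square$$

The difficulty is not confined to exactly singular derivatives. Given any $B>0$, continuity shows that each of these initial guesses has a neighborhood in which no step with $\|s_0\|\le B$ satisfies (1.1).

## 4. Conclusions.

Under (A1)–(A3), and with a fixed preconditioner satisfying (2.2), Newton–LSQR solves equations that lose derivatives without a smoothing schedule or an explicit approximate inverse. From a smooth initial guess with small residual, it converges in every norm for all forcing terms between a power of the residual and $\eta_{\max}$. The residual decreases faster than any power of the total inner work. Choices 1 and 2 of [7] retain their r-orders, and the residual and work estimates are uniform over spectral Galerkin discretizations in the range given by Theorem 2.3.

Oversolving is more serious here than in the classical setting. With a bounded inverse, arbitrarily small forcing terms cannot harm local convergence. With a loss of derivatives they can, and for nondecreasing functions of the residual norm, the safe rules are exactly those with a polynomial lower bound.

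We have not shown that (2.2) is optimal. The results do not cover GMRES, rounding errors, or underdetermined problems in which only $F'$, and not its transpose, has an approximate right inverse.
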